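\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{Infinite Horizon Stochastic Control with sign-changing discount factor and unrestricted controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{abstract}
We control the drift $\alpha$ of a Brownian motion reflected in a bounded smooth domain, with running cost $\frac12|\alpha|^2+g$ and a continuous discount rate $r$ which takes both signs. No stability condition is imposed on the controls. For every continuous $g\not\equiv0$, we prove that the value associated with the upper limit of the finite horizon costs is either the maximal solution of the Hamilton-Jacobi-Bellman equation or identically $-\infty$. The first case occurs exactly when the equation with discount $r+\kappa$ has a strict subsolution for every $\kappa\in(0,-\min r)$. The same alternative holds for the lower limit of the costs, with a criterion which can be strictly stronger.
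\end{abstract}

\maketitle

\section{Introduction}

This paper asks when an infinite horizon control problem whose discount rate changes sign is solved by its Hamilton-Jacobi-Bellman (HJB) equation. Bertucci, Lasry and Lions derived the equation in \cite{bll1} as a model for the price of bubble assets. In \cite{bll2} they identified one of its solutions with a value function, under a lower bound on the running cost and for a restricted class of feedbacks. We determine what happens when both restrictions are removed.

Let $\cO\subset\mathbb R^d$ be a bounded, smooth, connected open set, and let $r,g$ be continuous on $\bar\cO$, with $\min r<0<\max r$. The state follows
\[
dX_t=\alpha_t\,dt+\sqrt2\,dB_t,\qquad X_0=x\in\bar\cO,
\]
with normal reflection on $\partial\cO$ \cite{ls}. A control is any progressively measurable process $\alpha$ such that $\E\int_0^T|\alpha_t|^2dt<\infty$ for all $T$. The filtered probability space and the Brownian motion $B$ are part of the control. Thus, by Girsanov's theorem, every locally bounded measurable feedback defines a control. The cost up to time $T$ is
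\[
J_T=J_T(x,\alpha):=\E\int_0^T\Gamma_t\Big(\frac12|\alpha_t|^2+g(X_t)\Big)dt,\qquad \Gamma_t:=e^{-\int_0^tr(X_s)ds}.
\]
As $J_T$ need not converge, there are two natural value functions,
\[
\overline V(x):=\inf_\alpha\,\limsup_{T\to\infty}J_T(x,\alpha),\qquad
\underline V(x):=\inf_\alpha\,\liminf_{T\to\infty}J_T(x,\alpha).
\]
Formally, both should solve the case $\kappa=0$ of
\begin{equation}\label{eq:HJB}
\begin{cases}
F_\kappa[u]:=-\Delta u+\frac12|\nabla u|^2+(r+\kappa)u=g&\text{in }\cO,\\
\partial_\eta u=0&\text{on }\partial\cO.
\end{cases}
\end{equation}
We refer to this problem as $(E_\kappa)$, and we write $F=F_0$.

For a continuous vector field $a$, let $\lambda(a)$ be the first Neumann eigenvalue of $L_a:=-\Delta-a\cdot\nabla+r$. When $\lambda(a)>0$, the feedback $a$ has total cost $w_a:=L_a^{-1}(\frac12|a|^2+g)$. Let $\mathcal A$ be the set of smooth $a$ with $\lambda(a)>0$. Our starting point is the following result.

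\begin{theorem}[{\cite[Theorems 2 and 3]{bll2}}]\label{thm:bll}
Assume $\lambda(0)<0$. Let $\tilde w$ minimize $\max F[\,\cdot\,]$ among the positive first eigenfunctions of $L_0$, and let $-c<0$ be the minimum. If $g\ge-c$, then $(E_0)$ has exactly one solution $u>\tilde w$, and $u=\inf_{a\in\mathcal A}w_a$.
\end{theorem}

The restriction to $\mathcal A$ matters: in this setting, for $g\equiv-c$, the control $\alpha=0$ has cost $-\infty$. Arbitrary controls are treated in \cite[Proposition 4]{bll1} when $g$ is a positive constant, in which case a finite cost forces $\E\,\Gamma_t$ to be integrable in time. When $g$ changes sign, large gains and losses may cancel, and that argument is lost.

Set $\kappa^*:=-\min r$ and, for $0\le\kappa\le\kappa^*$,
\[
\Lambda(\kappa):=\sup_\phi\,\min_{\bar\cO}\big(g-F_\kappa[\phi]\big),
\]
where $\phi$ satisfies the Neumann condition and lies in the space $\cD$ defined below. Thus $\Lambda(\kappa)>0$ means that $(E_\kappa)$ has a strict subsolution. We shall see that $(E_0)$ is solvable exactly when $\Lambda(0)\ge0$, and that it then has a maximal solution $u$. The key condition is
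\begin{equation}\label{H}\tag{H}
\Lambda(\kappa)>0\quad\text{for every }\kappa\in(0,\kappa^*).
\end{equation}

If $g\equiv0$, then clearly $\overline V=\underline V=0$. For every other continuous $g$, we prove the following.
\begin{itemize}
\item[i)] If \eqref{H} holds, then $u$ exists and $\overline V=u$. Otherwise $\overline V\equiv-\infty$, even in the borderline case where $\Lambda$ only touches zero. This is the main result (Theorem \ref{thm:main}).
\item[ii)] If the finite horizon values $\inf_\alpha J_T$ stay bounded, then $u$ exists and $\underline V=u$. Otherwise $\underline V\equiv-\infty$ (Theorem \ref{thm:lower}).
\item[iii)] The criteria are different. If $\lambda(0)<0$ and $0<\osc g\le c$, and a growing constant is subtracted from $g$, then $\underline V$, $\overline V$ and $\inf_{\mathcal A}w_a$ become infinite at three distinct thresholds (Theorem \ref{thm:three}).
\end{itemize}

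Section \ref{sec:stab} is preparatory. It extends Theorem \ref{thm:bll} to the optimal range $\Lambda(0)\ge0$, with no assumption on $\lambda(0)$. Sections \ref{sec:upper} and \ref{sec:lower} deal with arbitrary controls.\\

The solvability threshold of Section \ref{sec:stab} is of a known type, and we obtain it by standard means. For first order equations with a sign-changing discount, the critical value, its min-max formula and the maximal solution are studied by Jin, Yan and Zhao \cite{jyz1,jyz2} and by Ni and Wang \cite{nw}. Related results for second order Dirichlet problems can be found in \cite{js,df,ps}. The uniqueness of a stable solution is classical for convex nonlinearities \cite{cr}. The distinction between stabilizing and free controls is familiar in indefinite linear-quadratic control \cite{w1,tr}. Condition \eqref{H} is inspired by the frequency inequality in the right half-plane considered there by Willems \cite{w1,w2}. We know of no earlier version of i)--iii) for the present problem.\\

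\textbf{Modelling comment:}\\
As in \cite{bll2}, one may read $\E\,\Gamma_t$ as the size of a population. Under a stationary feedback $a$, this population grows at rate $-\lambda(a)$. Formula \eqref{eq:dual} below shows that $\Lambda(\kappa)$ is the least long run cost per head of a stationary policy with growth rate $\kappa$. So \eqref{H} says that sustained growth is always strictly costly. If $g\not\equiv 0$ and some growing policy merely breaks even, a vanishing perturbation of it produces unbounded gains.\\

The assumptions made above on $\cO$, $r$ and $g$ are in force throughout. We write $\cC=C(\bar\cO)$, with norm $\|\cdot\|$, and
\[
\cD:=\Big\{\phi\in\bigcap_{p<\infty}W^{2,p}(\cO):\ \Delta\phi\in\cC,\ \partial_\eta\phi=0\Big\},\qquad\|\phi\|_\cD:=\|\phi\|+\|\Delta\phi\|.
\]
This space is dense in $\cC$ and compactly embedded in $C^1(\bar\cO)$. Solutions and subsolutions ($F_\kappa[\phi]\le g$) are always taken in $\cD$. The integral of $f$ against a measure $\mu$ is written $\mu(f)$.

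\section{The Case of Stabilizing Controls}\label{sec:stab}

We first collect the linear facts that we need. They follow from the Krein-Rutman theorem, applied to the compact and strongly positive semigroup generated by $-L_a$ (see \cite[Chapter 3]{lu} for the generation), and from the perturbation theory of a simple eigenvalue.

\begin{lemma}\label{lem:linear}
Let $a$ be a continuous vector field on $\bar\cO$. Then $-L_a$, with domain $\cD$, generates a positive, strongly continuous semigroup on $\cC$. There are $\chi_a\in\cD$, positive on $\bar\cO$, and a probability measure $\mu_a$ with support $\bar\cO$, such that
\[
L_a\chi_a=\lambda(a)\chi_a,\qquad\mu_a(\chi_a)=1,\qquad\mu_a(L_a\phi)=\lambda(a)\mu_a(\phi)\quad\text{for }\phi\in\cD.
\]
For some $C,\gamma>0$ depending on $a$,
\begin{equation}\label{eq:gap}
\big\|e^{\lambda(a)t}e^{-tL_a}f-\mu_a(f)\chi_a\big\|\le Ce^{-\gamma t}\|f\|,
\end{equation}
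and the same estimate holds with $\|\cdot\|_\cD$ on both sides. If $\lambda(a)>0$, then $L_a$ has an order preserving inverse. This inverse, $\lambda(a)$ and $\chi_a$ depend continuously on $a$ for the uniform norm.
\end{lemma}

Given a starting point and a control, we set, for $f\in\cC$ and $\phi\in\cD$,
\[
m_t(f):=\E[\Gamma_tf(X_t)],\qquad M_t:=m_t(1),\qquad R_\phi(t):=\tfrac12\E\big[\Gamma_t|\alpha_t+\nabla\phi(X_t)|^2\big].
\]
Note that $\log M_t$ is $\|r\|$-Lipschitz and that $M_t\le e^{\kappa^*t}$. If $\Phi$ is $C^1$ in time with values in $\cC$, and continuous with values in $\cD$, then $m_t(\Phi(t))$ is absolutely continuous and
\begin{equation}\label{eq:ito}
\frac d{dt}m_t(\Phi(t))=\E\big[\Gamma_t(\partial_t\Phi+\Delta\Phi+\alpha_t\cdot\nabla\Phi-r\Phi)(t,X_t)\big].
\end{equation}
To see this, apply It\^o's formula to $e^{\varepsilon\Delta}\Phi$, where $e^{\varepsilon\Delta}$ is the Neumann heat semigroup, and let $\varepsilon\to0$. Two special cases will be used repeatedly. For $\phi,f\in\cD$, a continuous vector field $a$ and $s\le T$,
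\begin{align}
J_T+m_T(\phi)&=\phi(x)+\int_0^T\big(R_\phi(t)+m_t(g-F[\phi])\big)dt,\label{eq:verif}\\
m_T(f)&=m_s(e^{-(T-s)L_a}f)+\int_s^T\E\big[\Gamma_t(\alpha_t-a(X_t))\cdot\nabla(e^{-(T-t)L_a}f)(X_t)\big]dt.\label{eq:duhamel}
\end{align}

We call a control \emph{stabilizing} if $\int_0^\infty M_t\,dt<\infty$. In that case $M_t\to0$, and $J_T$ has a limit $J\in(-\infty,+\infty]$. Under a continuous stationary feedback $a$, we have $m_t(f)=e^{-tL_a}f(x)$, so $e^{\lambda(a)t}M_t$ lies between two positive constants. Such a feedback is therefore stabilizing if and only if $\lambda(a)>0$, and then $J=w_a(x)$.

The a priori estimates rest on the following bound.

\begin{lemma}\label{lem:osc}
Let $\kappa\in[0,\kappa^*]$ and $T\ge1$, and let $U\in C^1([0,T];\cC)\cap C([0,T];\cD)$ solve $\partial_tU+F_\kappa[U]=g$. Then
\[
\osc U(T)\le\frac12\max_{0\le t\le T}\|U(t)\|+C,
\]
where $C$ depends only on $\cO$, $r$ and a bound on $\|g\|$.
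\end{lemma}

\begin{proof}
Let $N=\max_{t\le T}\|U(t)\|$. The function $\rho=e^{-U/2}$ solves $\partial_t\rho-\Delta\rho=\frac12((r+\kappa)U-g)\rho$, and the coefficient on the right is bounded by $Q:=\|r\|N+\|g\|$. Hence, for $0<\tau\le1$,
\[
e^{-Q\tau}e^{\tau\Delta}\rho(T-\tau)\le\rho(T)\le e^{Q\tau}e^{\tau\Delta}\rho(T-\tau).
\]
The Neumann heat kernel at time $\tau$ lies between two positive constants. Therefore $\osc U(T)\le4Q\tau+C_\tau$, and it suffices to choose $\tau$ with $8\|r\|\tau\le1$.
\end{proof}

The first part of the next lemma extends \cite[Lemma 2]{bll1} to subsolutions of arbitrary sign.

\begin{lemma}\label{lem:bounds}
(i) For $\kappa\in[0,\kappa^*)$, the subsolutions of $(E_\kappa)$ are uniformly bounded from above, and $\Lambda(\kappa)$ is finite.

(ii) Let $F_{\kappa_n}[v_n]=g_n$, with $v_n\in\cD$, $\kappa_n\in[0,\kappa^*)$, $\kappa_n\to\kappa$ and $g_n\to g$ in $\cC$. Along a subsequence, either $v_n$ converges in $\cD$ to a solution of $(E_\kappa)$, or $\max v_n\to-\infty$. The second case requires $\kappa=\kappa^*$.
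\end{lemma}

\begin{proof}
Let $\phi$ be a subsolution, with mean $\bar\phi$. Integration over $\cO$ gives $\|\nabla\phi\|_{L^2}^2\le C(1+\|\phi\|_{L^1})$. By Poincar\'e's inequality, $\|\phi-\bar\phi\|_{L^2}\le C(1+|\bar\phi|^{1/2})$. Testing with $\zeta^2$, for $\zeta\in C_c^\infty(\cO)$, gives
$\int(r+\kappa)\zeta^2\phi\le\int(g\zeta^2+2|\nabla\zeta|^2)$. Hence
\[
\bar\phi\int_\cO(r+\kappa)\zeta^2\le C_\zeta\big(1+|\bar\phi|^{1/2}\big),
\]
uniformly for $\kappa\in[0,\kappa^*]$ and bounded $g$. Taking $\zeta$ supported in $\{r>0\}$ bounds $\bar\phi$ from above, uniformly in $\kappa$. Taking $\zeta$ supported where $r$ is close to its minimum bounds $\bar\phi$ from below, uniformly for $\kappa$ in a compact subset of $[0,\kappa^*)$.

(i) We now know that subsolutions are bounded in $L^1$. Since $(L_0+\kappa)\phi\le g$, the upper bound on the heat kernel gives
\[
\phi\le e^{-(L_0+\kappa)}\phi+\int_0^1e^{-t(L_0+\kappa)}g\,dt\le C(1+\|\phi\|_{L^1}).
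\]
The choice $\phi=0$ shows that $\Lambda(\kappa)\ge\min g$. If $F_\kappa[\phi]\le g-\ell$ with $\ell\ge0$, then $\phi$ is a subsolution, and integration over $\cO$ bounds $\ell$.

(ii) By Lemma \ref{lem:osc}, $\min|v_n|\ge\frac12\|v_n\|-C$. If $\|v_n\|\to\infty$ along a subsequence, the bounds on the mean force $\max v_n\to-\infty$ and $\kappa=\kappa^*$. Otherwise $e^{-v_n/2}$ has a bounded Laplacian and lies between two positive constants, so $v_n$ is bounded in $\cD$. A subsequence converges in $C^1$, and then in $\cD$ by the equation.
\end{proof}

Completing the square gives, for every continuous $a$ and $\phi\in\cD$,
\begin{equation}\label{eq:square}
F_\kappa[\phi]=(L_a+\kappa)\phi-\tfrac12|a|^2+\tfrac12|a+\nabla\phi|^2.
\end{equation}
In particular, if $v$ solves $(E_\kappa)$ and $a=-\nabla v$, then
\begin{equation}\label{eq:convex}
(L_a+\kappa)(v-\phi)=g-F_\kappa[\phi]+\tfrac12|\nabla(v-\phi)|^2.
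\end{equation}

\begin{lemma}\label{lem:comp}
Let $\kappa\in[0,\kappa^*]$, let $v$ solve $(E_\kappa)$ and let $a=-\nabla v$. If $\lambda(a)+\kappa>0$, then $v$ lies above every subsolution and $\Lambda(\kappa)>0$. If $\lambda(a)+\kappa=0$, then $v$ is the only subsolution and $\Lambda(\kappa)=0$.
\end{lemma}

\begin{proof}
Let $\phi$ be a subsolution. In the first case, \eqref{eq:convex} gives $\phi\le v$. The same identity shows that $v-s\chi_a$ is a strict subsolution for small $s>0$.

In the second case, the left side of \eqref{eq:convex} has zero integral against $\mu_a$. Both non-negative terms $g-F_\kappa[\phi]$ and $\frac12|\nabla(v-\phi)|^2$ must then vanish. So $v-\phi$ is a constant $k$ with $(r+\kappa)k\equiv0$, that is, $k=0$. In particular there is no strict subsolution.
\end{proof}

\begin{lemma}\label{lem:exist}
Let $\kappa\in[0,\kappa^*)$. Then $(E_\kappa)$ is solvable if and only if $\Lambda(\kappa)\ge0$. In that case it has exactly one solution $u_\kappa$ with $\lambda(-\nabla u_\kappa)+\kappa\ge0$, and $u_\kappa$ is the maximal solution. If $\kappa_n\in[0,\kappa^*)$, $\kappa_n\to\kappa$, $g_n\to g$ in $\cC$, and the corresponding maximal solutions exist, then $u_\kappa$ exists and is their limit in $\cD$.
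\end{lemma}

\begin{proof}
The necessity of $\Lambda(\kappa)\ge0$ is clear. Uniqueness and maximality follow from Lemma \ref{lem:comp}.

Assume $\Lambda(\kappa)>0$, and let $\phi_0$ be a strict subsolution. We use a monotone iteration, as in \cite{bll1,bll2}. A function $\phi$ is a subsolution if and only if $\rho=e^{-\phi/2}$ satisfies
\begin{equation}\label{eq:hc}
-\Delta\rho\ge h(x,\rho),\qquad h(x,s):=-\tfrac12g(x)s-(r(x)+\kappa)s\log s.
\end{equation}
By Lemma \ref{lem:bounds}(i), all such $\rho$ are at least some $\delta>0$. Let $\rho_0=e^{-\phi_0/2}$. Choose $K$ so large that $s\mapsto Ks+h(x,s)$ is non-decreasing and at least $Ks/2$ on $[\delta/2,\|\rho_0\|]$. Define $\rho_{n+1}\in\cD$ by
\[
(K-\Delta)\rho_{n+1}=K\rho_n+h(x,\rho_n).
\]
If $\rho_n$ satisfies \eqref{eq:hc} and $\delta\le\rho_n\le\rho_0$, the maximum principle gives $\delta/2\le\rho_{n+1}\le\rho_n$. Then $\rho_{n+1}$ satisfies \eqref{eq:hc}, and so $\rho_{n+1}\ge\delta$. The sequence is thus decreasing and bounded in $\cD$. Its limit gives a solution $v\ge\phi_0$. Integrating \eqref{eq:convex} yields $(\lambda(a)+\kappa)\mu_a(v-\phi_0)>0$ for $a=-\nabla v$, so $\lambda(a)+\kappa>0$.

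If $\Lambda(\kappa)=0$, we apply this to $g+\varepsilon$ and let $\varepsilon\to0$, using Lemma \ref{lem:bounds}(ii) and the continuity of $\lambda$. The same compactness argument, together with uniqueness, proves the last statement.
\end{proof}

We write $u=u_0$. For $\kappa\in[0,\kappa^*)$, let $v_\kappa$ be the solution of $(E_\kappa)$ with $g$ replaced by $g-\Lambda(\kappa)$. By Lemmas \ref{lem:comp} and \ref{lem:exist}, it exists, it is unique, and $\lambda(-\nabla v_\kappa)=-\kappa$. Integrating \eqref{eq:square} against $\mu_a$, we obtain
\begin{equation}\label{eq:dual}
\Lambda(\kappa)=\min\Big\{\mu_a\big(\tfrac12|a|^2+g\big):\ a\text{ continuous},\ \lambda(a)=-\kappa\Big\},
\end{equation}
the minimum being attained at $a=-\nabla v_\kappa$.

\begin{theorem}\label{thm:stab}
For every $x\in\bar\cO$,
\[
\inf_{a\in\mathcal A}w_a(x)=\inf_{\alpha\ \mathrm{stabilizing}}J(x,\alpha)=
\begin{cases}u(x)&\text{if }\Lambda(0)\ge0,\\-\infty&\text{if }\Lambda(0)<0.\end{cases}
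\]
\end{theorem}

\begin{proof}
If $\Lambda(0)\ge0$ and $\alpha$ is stabilizing, \eqref{eq:verif} gives
\begin{equation}\label{eq:regret}
J(x,\alpha)=u(x)+\int_0^\infty R_u(t)\,dt\ge u(x).
\end{equation}
For the upper bounds, let $\ell=\min(\Lambda(0),0)$ and $\varepsilon>0$. Let $u^\varepsilon$ be the maximal solution of $(E_0)$ for the cost $g-\ell+\varepsilon$, and let $a_\varepsilon=-\nabla u^\varepsilon$. Then $\lambda(a_\varepsilon)>0$, the functions $u^\varepsilon$ converge in $\cD$ as $\varepsilon\to0$, and
\[
w_{a_\varepsilon}=u^\varepsilon-(\varepsilon-\ell)L_{a_\varepsilon}^{-1}1.
\]
If $\ell=0$, then $w_{a_\varepsilon}\le u^\varepsilon\to u$. If $\ell<0$, then $u^\varepsilon\to v_0$, so $\lambda(a_\varepsilon)\to0$. In that case
$L_{a_\varepsilon}^{-1}1\ge\chi_{a_\varepsilon}/(\lambda(a_\varepsilon)\|\chi_{a_\varepsilon}\|)\to+\infty$. Finally, by Lemma \ref{lem:linear}, each $a_\varepsilon$ can be replaced by an element of $\mathcal A$ with an arbitrarily close cost.
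\end{proof}

In the setting of Theorem \ref{thm:bll}, a solution $v>\tilde w$ satisfies $\lambda(-\nabla v)\ge0$ by \eqref{eq:convex}. It is therefore our $u$. Moreover, the constant $c$ is never optimal. Indeed, $\nabla\tilde w$ vanishes at the maximum and minimum points of the non-constant function $\tilde w$, and there $F[\tilde w]=\lambda(0)\tilde w$ takes two different values. For $g\equiv-c$, the function $\tilde w$ is thus a subsolution but not a solution. Lemmas \ref{lem:comp} and \ref{lem:exist} then give $\Lambda(0)>0$.

\section{Arbitrary controls}\label{sec:upper}

We now compute $\overline V$. The difficulty is that the term $m_T(u)$ in \eqref{eq:verif} has no sign and might grow exponentially. We shall show that, under \eqref{H}, an upper bound on the cost excludes such growth. We first examine the endpoints of the interval in \eqref{H}.

\begin{lemma}\label{lem:ends}
Assume \eqref{H}. Then $\Lambda(0)\ge0$, $u_\kappa\to u$ uniformly as $\kappa\downarrow0$, and $\Lambda(\kappa^*)>0$.
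\end{lemma}

\begin{proof}
The first two claims follow from Lemma \ref{lem:exist}. For the last one, apply Lemma \ref{lem:bounds}(ii) to $u_{\kappa_n}$, with $\kappa_n\uparrow\kappa^*$. If some $u_{\kappa_n}$ is negative on $\bar\cO$, then $F_{\kappa^*}[u_{\kappa_n}]=g+(\kappa^*-\kappa_n)u_{\kappa_n}<g$, and we are done. Otherwise $(E_{\kappa^*})$ has a solution $v$. For $a=-\nabla v$, we have $\lambda(a)=\mu_a(L_a1)=\mu_a(r)>-\kappa^*$, and Lemma \ref{lem:comp} applies.
\end{proof}

The next argument is in the spirit of Landau's theorem on the Laplace transform of a non-negative function at its abscissa of convergence.

\begin{lemma}\label{lem:growth}
Assume \eqref{H}, and consider a control with $C_0:=\sup_TJ_T<\infty$. Then, for every $\kappa\in(0,\kappa^*)$,
\[
\int_0^\infty e^{-\kappa t}M_t\,dt<\infty\qquad\text{and}\qquad u_\kappa(x)\le\kappa\int_0^\infty e^{-\kappa t}J_t\,dt.
\]
If moreover $\Lambda(0)>0$, the control is stabilizing.
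\end{lemma}

\begin{proof}
Let $k:[0,\infty)\to(0,\infty)$ be a step function with finitely many steps, and let $\theta(t)=\exp(-\int_0^tk)$. For $\phi\in\cD$, \eqref{eq:verif} gives
\[
\frac d{dt}\Big[\theta\big(J_t+m_t(\phi)\big)\Big]+k\theta J_t\ge\theta\,m_t\big(g-F_{k(t)}[\phi]\big).
\]
Suppose that $\theta M$ is integrable. Its logarithm is Lipschitz, so $\theta(T)M_T\to0$. Also $\theta(T)J_T\le\theta(T)C_0\to0$ and $\int_0^\infty k\theta=1$. Integrating in time, we get
\begin{equation}\label{eq:weighted}
\phi(x)+\int_0^\infty\theta\,m_t\big(g-F_{k(t)}[\phi]\big)dt\le\int_0^\infty k\theta J_t\,dt\le C_0.
\end{equation}

Let $\sigma\in[0,\kappa^*]$ be the infimum of the $\kappa>0$ for which $e^{-\kappa t}M_t$ is integrable. Suppose $\sigma>0$. Then $\Lambda(\sigma)>0$, by \eqref{H} and Lemma \ref{lem:ends}. So there are $\phi\in\cD$, $\delta>0$ and $\varepsilon\in(0,\sigma)$ such that
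\[
F_\kappa[\phi]\le g-\delta\qquad\text{whenever }|\kappa-\sigma|\le\varepsilon.
\]
Take $k=\sigma-\varepsilon$ on $[0,n]$ and $k=\sigma+\varepsilon$ afterwards. Then $\theta M$ is integrable, and \eqref{eq:weighted} gives
\[
\delta\int_0^ne^{-(\sigma-\varepsilon)t}M_t\,dt\le C_0-\phi(x).
\]
Letting $n\to\infty$ contradicts the definition of $\sigma$. Hence $\sigma=0$.

We may now take $k\equiv\kappa$ in \eqref{eq:weighted}. The choice $\phi=u_\kappa$ gives the second inequality. If $\Lambda(0)>0$, choose instead $\phi$ and $\delta>0$ with $F_\kappa[\phi]\le g-\delta$ for all small $\kappa$. Letting $\kappa\downarrow0$ gives $\delta\int_0^\infty M_t\,dt\le C_0-\phi(x)$.
\end{proof}

For the converse, the delicate case is $\Lambda(\kappa)=0$. The best stationary policy with growth rate $\kappa$ then has zero cost at the order $e^{\kappa T}$. We add to it a slowly vanishing drift, which creates a negative term at the next order.

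\begin{lemma}\label{lem:gain}
Assume that $g\not\equiv0$ and that $\Lambda(\kappa)\le0$ for some $\kappa\in(0,\kappa^*)$. Then there is a bounded continuous feedback, depending on time and state, for which $J_T\to-\infty$ from every starting point.
\end{lemma}

\begin{proof}
Let $v=v_\kappa$, $a=-\nabla v$, $\chi=\chi_a$, $\mu=\mu_a$ and $P_t=e^{-t(L_a+\kappa)}$. Recall that $\lambda(a)=-\kappa$. If $\Lambda(\kappa)<0$, the feedback $a$ is suitable, since by \eqref{eq:gap} and \eqref{eq:dual}
\[
e^{-\kappa t}\frac{dJ_t}{dt}=P_t\big(\tfrac12|a|^2+g\big)(x)\longrightarrow\Lambda(\kappa)\chi(x)<0.
\]
From now on, assume $\Lambda(\kappa)=0$. Then $F_\kappa[v]=g$, so $v\not\equiv0$.

\emph{Step 1: the feedback.} Let $v^\perp=v-\mu(v)\chi$ and $0<\beta<\min(\gamma,\kappa)$, with $\gamma$ as in \eqref{eq:gap}. The function
\[
\psi:=\int_0^\infty e^{\beta\tau}P_\tau v^\perp\,d\tau-\frac{\mu(v)}\beta\chi
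\]
is well defined in $\cD$ and solves $(L_a+\kappa-\beta)\psi=v$. If $\psi$ is a constant $k$, then $v=k(r+\kappa-\beta)$ with $k\ne0$. As $r$ is not constant, this happens for at most one value of $\beta$. We fix $\beta$ such that $\psi$ is not constant, set $b=-\nabla\psi$, and use the feedback
\[
\alpha_t=a(X_t)+e^{-\beta t}b(X_t).
\]

\emph{Step 2: the leading order.} Let $\nu_t=e^{-\kappa t}m_t$. For $f\in\cD$, \eqref{eq:duhamel} reads
\begin{equation}\label{eq:nu}
\nu_t(f)=P_tf(x)+\int_0^te^{-\beta s}\nu_s(b\cdot\nabla P_{t-s}f)\,ds.
\end{equation}
The function $q(t)=\nu_t(\chi)$ thus satisfies $q'=e^{-\beta t}\nu_t(b\cdot\nabla\chi)$, so $|q'|\le Ce^{-\beta t}q$. Hence $q$ has a limit $Z\in(0,\infty)$, and $\nu_t(1)$ is bounded. If $\mu(f)=0$, then \eqref{eq:nu} and \eqref{eq:gap} give $\nu_t(f)=O(e^{-\beta t})$. It follows that $\nu_t(f)\to Z\mu(f)$ for all $f\in\cD$, and by density for all $f\in\cC$.

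\emph{Step 3: the next order.} By \eqref{eq:nu}, \eqref{eq:gap} and dominated convergence,
\begin{align*}
e^{\beta t}\nu_t(v^\perp)&=e^{\beta t}P_tv^\perp(x)+\int_0^te^{\beta\tau}\nu_{t-\tau}(b\cdot\nabla P_\tau v^\perp)\,d\tau
\longrightarrow Z\int_0^\infty e^{\beta\tau}\mu(b\cdot\nabla P_\tau v^\perp)\,d\tau,\\
e^{\beta t}(q(t)-Z)&=-\int_0^\infty e^{-\beta\tau}\nu_{t+\tau}(b\cdot\nabla\chi)\,d\tau\longrightarrow-\frac Z\beta\,\mu(b\cdot\nabla\chi).
\end{align*}
Adding the first line to $\mu(v)$ times the second, we find that $e^{\beta t}(\nu_t(v)-Z\mu(v))$ tends to $Z\mu(b\cdot\nabla\psi)$. With $K:=Z\mu(|\nabla\psi|^2)>0$, this means
\[
m_t(v)=Z\mu(v)e^{\kappa t}-(K+o(1))e^{(\kappa-\beta)t}.
\]
Since $g-F[v]=\kappa v$, identity \eqref{eq:verif} becomes
\[
J_T=v(x)-m_T(v)+\kappa\int_0^Tm_t(v)\,dt+\int_0^TR_v(t)\,dt.
\]
The terms in $e^{\kappa T}$ cancel, and $R_v(t)=\frac12e^{-2\beta t}m_t(|b|^2)=O(e^{(\kappa-2\beta)t})$. Therefore
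\[
J_T=-\Big(\frac{\beta K}{\kappa-\beta}+o(1)\Big)e^{(\kappa-\beta)T}\longrightarrow-\infty.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $g\in\cC$, $g\not\equiv0$.
\begin{itemize}
\item[(i)] If \eqref{H} holds, then $(E_0)$ has a maximal solution $u$, and $\overline V=u$. If in addition $\Lambda(0)>0$, then every control with $\limsup J_T<\infty$ is stabilizing, and a control is optimal if and only if $\alpha_t=-\nabla u(X_t)$ for $dt\otimes d\mathbb P$-almost every $(t,\omega)$.
\item[(ii)] If \eqref{H} fails, then $\overline V\equiv-\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is Lemma \ref{lem:gain}. Assume \eqref{H}. Then $u$ exists by Lemma \ref{lem:ends}, and $\overline V\le u$ by Theorem \ref{thm:stab}. Consider a control with $\limsup J_T<\infty$. As $J_T$ is continuous in $T$, it is bounded from above. Lemmas \ref{lem:ends} and \ref{lem:growth} give
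\[
u(x)=\lim_{\kappa\downarrow0}u_\kappa(x)\le\limsup_{\kappa\downarrow0}\ \kappa\int_0^\infty e^{-\kappa t}J_t\,dt\le\limsup_{T\to\infty}J_T.
\]
Hence $\overline V=u$. If $\Lambda(0)>0$, this control is stabilizing by Lemma \ref{lem:growth}, and so is the feedback $-\nabla u$ by Lemma \ref{lem:comp}. The description of optimal controls then follows from \eqref{eq:regret}.
\end{proof}

Since $\lambda(a)=\mu_a(r)>-\kappa^*$ for all $a$, formula \eqref{eq:dual} shows that \eqref{H} is equivalent to
\[
\mu_a\big(\tfrac12|a|^2+g\big)>0\qquad\text{for every continuous }a\text{ with }\lambda(a)<0.
\]
For instance, it fails if $\lambda(0)<0$ and $\mu_0(g)\le0$.

The function $\Lambda$ is a supremum of continuous functions, so it is lower semicontinuous. By Lemma \ref{lem:ends},
\begin{equation}\label{eq:uniform}
\text{\eqref{H} and }\Lambda(0)>0\quad\Longrightarrow\quad\min_{[0,\kappa^*]}\Lambda>0.
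\end{equation}
By \eqref{eq:dual}, this applies to every non-zero $g\ge0$. So \eqref{H} holds on a neighbourhood in $\cC$ of each such cost, and in particular for many costs which change sign.

\section{The lower limit of the costs}\label{sec:lower}

The criterion for $\underline V$ is not a stationary one. It involves the finite horizon value
\[
U(T,x):=\inf_\alpha J_T(x,\alpha).
\]

\begin{lemma}\label{lem:U}
The function $U$ belongs to $C^1([0,\infty);\cC)\cap C([0,\infty);\cD)$ and solves $\partial_tU+F[U]=g$, with $U(0)=0$. For every control and almost every $t<T$,
\begin{equation}\label{eq:dpp}
\frac d{dt}\big[J_t+m_t(U(T-t))\big]=R_{U(T-t)}(t).
\end{equation}
Either $U$ is bounded, or $\max U(T)\to-\infty$ as $T\to\infty$. The set of $g$ for which the second case occurs is open in $\cC$.
\end{lemma}

\begin{proof}
Consider $\partial_t\rho=\Delta\rho+h(x,\rho)$ with $\rho(0)=1$, where $h$ is given by \eqref{eq:hc} with $\kappa=0$. The nonlinearity is $C^1$ on the positive functions of $\cC$, and $1\in\cD$. So there is a local positive solution, $C^1$ with values in $\cC$ and continuous with values in $\cD$ \cite[Section 6.1]{pa}. By \eqref{eq:ito}, the function $-2\log\rho$ satisfies \eqref{eq:dpp}. The right side of \eqref{eq:dpp} is non-negative and vanishes for the corresponding gradient feedback, so $-2\log\rho=U$. The bound $|U(T)|\le\|g\|Te^{\|r\|T}$ then shows that $\rho$ is global. Since a stabilizing feedback exists (see the proof of Theorem \ref{thm:stab}), $U$ is bounded from above.

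Fix a continuous feedback $a$ with $\lambda(a)<0$, which exists by \eqref{eq:dual}. Under this feedback, $M_t$ is comparable to $e^{-\lambda(a)t}$, uniformly in $x$. Hence $J_t\le N_0M_t$, where $N_0$ can be chosen uniformly for bounded $g$. By \eqref{eq:dpp},
\[
U(T+t,x)\le J_t+m_t(U(T))\le\big(N_0+\max U(T)\big)M_t.
\]
So $\max U(T)\to-\infty$ if and only if $\max U(T)<-N_0$ for some $T$. This condition is open, because $U(T)$ is a Lipschitz function of $g$.

Finally, suppose that $U$ is unbounded. There are $T_n\to\infty$ such that
\[
N_n:=\max_{t\le T_n}\|U(t)\|=-\min U(T_n)\longrightarrow\infty.
\]
Lemma \ref{lem:osc} gives $\max U(T_n)\le-\frac12N_n+C$, which is less than $-N_0$ for large $n$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $g\in\cC$, $g\not\equiv0$. If $U$ is bounded, then $(E_0)$ has a maximal solution $u$, and $\underline V=u$. Otherwise $\underline V\equiv-\infty$.
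\end{theorem}

\begin{proof}
Suppose first that $U$ is unbounded. Let $t_0=0$, and use the feedback $-\nabla U(t_{n+1}-t)$ on $[t_n,t_{n+1})$. By \eqref{eq:dpp},
\[
J_{t_{n+1}}\le J_{t_n}+M_{t_n}\max U(t_{n+1}-t_n).
\]
By Lemma \ref{lem:U}, we can choose inductively $t_{n+1}\ge t_n+1$ so that the right side is at most $-n$. Thus $\underline V(x)=-\infty$.

Suppose now that $U$ is bounded. Consider any control with $\liminf J_T<\infty$; stabilizing feedbacks provide examples. Choose $T_n\to\infty$ along which this lower limit is attained. By Theorem \ref{thm:stab}, it is enough to show that $u$ exists and that $\lim J_{T_n}\ge u(x)$.

\emph{Step 1: a stationary limit.} The function $\rho=e^{-U/2}$ lies between two positive constants. By parabolic regularity, its orbit is relatively compact in $C^1(\bar\cO)$. The energy
\[
\int_\cO\Big(\frac12|\nabla\rho|^2-\int_1^\rho h(x,s)\,ds\Big)dx
\]
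is bounded from below and has derivative $-\int_\cO|\partial_t\rho|^2$. Hence $\partial_t\rho\in L^2((0,\infty)\times\cO)$. Along a subsequence, $U(T_n-t)$ therefore converges in $C^1$, for every $t\ge0$, to a function $v$ which does not depend on $t$. Passing to the limit in the weak form of the equation on $[T_n-1,T_n]$, we see that $v$ solves $(E_0)$. In particular $u$ exists. By \eqref{eq:dpp} and Fatou's lemma,
\[
v(x)+\int_0^\infty R_v(t)\,dt\le\lim J_{T_n}<\infty.
\]
If $v=u$, we are done. Otherwise, let $a=-\nabla v$. By Lemma \ref{lem:exist}, $\kappa:=-\lambda(a)>0$. We shall show that the control is then stabilizing, so that \eqref{eq:regret} concludes the proof.

\emph{Step 2: $\mu_a(v)<0$.} The bounded function $z=U-v$ solves $\partial_tz+L_az+\frac12|\nabla z|^2=0$, with $z(0)=-v$. Integrating against $e^{-\kappa t}dt\otimes\mu_a$ gives
\[
-\mu_a(v)=\frac12\int_0^\infty e^{-\kappa t}\mu_a\big(|\nabla z(t)|^2\big)dt\ge0.
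\]
If this were zero, we would have $\nabla v=-\nabla z(0)=0$ and $\mu_a(v)=0$. Then $v\equiv0$ and $g\equiv0$, which is excluded.

\emph{Step 3: the control is stabilizing.} By Step 2 and \eqref{eq:gap}, there is $s>0$ with $e^{-sL_a}v\le-1$. Apply \eqref{eq:duhamel} to $f=v$ on $[T-s,T]$. As $R_v$ is integrable, the Cauchy-Schwarz inequality gives $m_T(v)\le-M_{T-s}+C\sqrt{M_{T-s}}$. By \eqref{eq:verif},
\[
J_T\ge v(x)+M_{T-s}-C\sqrt{M_{T-s}}.
\]
So $M_{T_n-s}$ is bounded, and hence so is $M_{T_n}$. By \eqref{eq:ito}, the function $q(t)=m_t(\chi_a)$, which is comparable to $M_t$, satisfies
\[
q'\ge\kappa q-C\sqrt{R_v\,q}\ge\frac\kappa2q-C'R_v.
\]
Thus $\frac\kappa2\int_0^{T_n}q\le q(T_n)+C'\int_0^\infty R_v$. The right side is bounded in $n$, so $M$ is integrable.
\end{proof}

To compare the three problems, fix a non-constant $g$ and consider the running costs $g-p$, for $p\in\mathbb R$. With $\Lambda$ computed for $g$, set
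\[
p_1:=\Lambda(0),\qquad p_2:=\inf_{0<\kappa<\kappa^*}\Lambda(\kappa),\qquad p_3:=\sup\{p:\ U\text{ is bounded for the cost }g-p\}.
\]
By Theorem \ref{thm:stab}, $\inf_{\mathcal A}w_a$ is finite if and only if $p\le p_1$. By Theorem \ref{thm:main}, $\overline V$ is finite for $p<p_2$ and infinite for $p>p_2$. By Theorem \ref{thm:lower}, monotonicity in $p$ and the openness in Lemma \ref{lem:U}, $\underline V$ is finite if and only if $p\le p_3$. Since $\underline V\le\overline V\le\inf_{\mathcal A}w_a$, and non-negative costs give non-negative values, we have $\min g\le p_3\le p_2\le p_1$.

\begin{theorem}\label{thm:three}
Let $g\in\cC$ be non-constant. If $p_2<p_1$, then $p_3<p_2$. In particular, if $\lambda(0)<0$ and $\osc g\le c$, with $c$ as in Theorem \ref{thm:bll}, then
\[
p_3<p_2<p_1.
\]
\end{theorem}

\begin{proof}
Assume $p_2<p_1$. If \eqref{H} held for $g-p_2$, then \eqref{eq:uniform} would give $\min_{[0,\kappa^*]}\Lambda>p_2$, contradicting the definition of $p_2$. So \eqref{H} fails, and $\underline V\le\overline V\equiv-\infty$ at $p=p_2$ by Theorem \ref{thm:main}. As $\underline V$ is finite for $p\le p_3$, we get $p_3<p_2$.

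Under the assumptions of the second statement, the test function $\tilde w$ gives $p_1\ge\min g+c\ge\max g$. Taking $a=0$ and $\kappa=-\lambda(0)$ in \eqref{eq:dual} gives $p_2\le\mu_0(g)<\max g$.
\end{proof}

For $p_3<p<p_2$, the problem defining $\overline V$ has the finite value $u$ and the optimal feedback $-\nabla u$, although the finite horizon values tend uniformly to $-\infty$.

\begin{thebibliography}{99}

\bibitem{bll1} C. Bertucci, J.-M. Lasry and P.-L. Lions, The equilibrium price of bubble assets, arXiv:2505.15578 (2025).

\bibitem{bll2} C. Bertucci, J.-M. Lasry and P.-L. Lions, Infinite horizon stochastic optimal control with sign-changing discount factor, arXiv:2607.13547 (2026).

\bibitem{cr} M. G. Crandall and P. H. Rabinowitz, Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems, Arch. Rational Mech. Anal. 58 (1975), 207--218.

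\bibitem{df} C. De Coster and A. J. Fern\'andez, Existence and multiplicity for an elliptic problem with critical growth in the gradient and sign-changing coefficients, arXiv:1909.04962 (2019).

\bibitem{js} L. Jeanjean and B. Sirakov, Existence and multiplicity for elliptic problems with quadratic growth in the gradient, arXiv:1010.4520 (2010).

\bibitem{jyz1} L. Jin, J. Yan and K. Zhao, Nonlinear semigroup approach to Hamilton-Jacobi equations -- A toy model, arXiv:2202.06525 (2022).

\bibitem{jyz2} L. Jin, J. Yan and K. Zhao, On the inhomogeneous discounted Hamilton-Jacobi equations, arXiv:2605.05670 (2026).

\bibitem{ls} P.-L. Lions and A.-S. Sznitman, Stochastic differential equations with reflecting boundary conditions, Comm. Pure Appl. Math. 37 (1984), 511--537.

\bibitem{lu} A. Lunardi, Analytic Semigroups and Optimal Regularity in Parabolic Problems, Birkh\"auser, 1995.

\bibitem{nw} P. Ni and L. Wang, A nonlinear semigroup approach to Hamilton-Jacobi equations -- revisited, arXiv:2202.11315 (2022).

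\bibitem{ps} M. L. Pasinato and B. Sirakov, A priori estimates and exact solvability for non-coercive stochastic control equations, arXiv:2601.13444 (2026).

\bibitem{pa} A. Pazy, Semigroups of Linear Operators and Applications to Partial Differential Equations, Springer, 1983.

\bibitem{tr} H. L. Trentelman, The regular free-endpoint linear quadratic problem with indefinite cost, SIAM J. Control Optim. 27 (1989), 27--42.

\bibitem{w1} J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, IEEE Trans. Automat. Control 16 (1971), 621--634.

\bibitem{w2} J. C. Willems, On the existence of a nonpositive solution to the Riccati equation, IEEE Trans. Automat. Control 19 (1974), 592--593.

\end{thebibliography}

\end{document}
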